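# The Safe Initial Matrices of Inexact Sparse Secant Methods in Every Inner Product Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact least change secant methods converge locally when the initial matrix lies in a small ball about the Hessian. We determine how far that ball can be enlarged. We assume that the Hessian is positive definite and Dini continuous at the solution, and that its sparsity graph is connected and not complete. The update may use any inner product norm, fixed or iteratively rescaled.

We show that products of secant projections carry every singular error matrix arbitrarily close to every singular matrix with the given pattern and no larger norm. Apart from a borderline case, this decides for every such problem and every positive definite initial matrix whether all inexact runs are well defined and locally convergent. For updates rescaled by the Hessian, the largest ball of safe matrices has radius exactly one, whereas without sparsity every positive definite matrix is safe. The failing runs use adversarial residuals, and no failure is claimed for exact solves. The proof identifies the motion of the error with the normal holonomy of a submanifold of a sphere.

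## 1. Introduction

Consider the minimization of a function $f$ of $n\ge3$ variables whose Hessian has a known sparsity pattern. Let $G$ be a graph on $\{1,\dots,n\}$. Let $\mathbf A$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and let $\Sigma$ be the set of singular matrices in $\mathbf A$. We write $F=\nabla f$ and use $|\cdot|$ for the Euclidean vector norm. Our assumptions on $f$ are:

A.1: $f$ is $C^2$ on an open ball $\Omega$ about $x^*$, and $\nabla^2f(x)\in\mathbf A$ there;

A.2: $F(x^*)=0$, and $H=\nabla^2f(x^*)$ is positive definite;

A.3: $\omega(\delta)=\sup\{\|\nabla^2f(x)-H\|_F:|x-x^*|\le\delta\}$ satisfies $\int_0^\varepsilon\omega(\delta)\,d\delta/\delta<\infty$ for some $\varepsilon>0$.

A *run* starts from $x_0$ and $B_0\in\mathbf A$. As long as $F(x_k)\ne0$, it takes any step $s_k=x_{k+1}-x_k$ with

$$|B_ks_k+F(x_k)|\le\theta_k|F(x_k)|,\tag{1.1}$$

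where $\theta_k<1$ is the forcing term. It then forms

$$B_{k+1}=\operatorname{argmin}\{\|B-B_k\|_{x_k,x_{k+1}}:B\in\mathbf A,\ Bs_k=F(x_{k+1})-F(x_k)\}.\tag{1.2}$$

About the norms we assume only:

A.4: $\|\cdot\|_{x,x_+}$ is an inner product norm on $\mathbf A$ that depends continuously on $(x,x_+)$ near $(x^*,x^*)$. With $\|\cdot\|=\|\cdot\|_{x^*,x^*}$, we have $\big|\|E\|_{x,x_+}^2-\|E\|^2\big|\le C\omega(\delta)\|E\|^2$ whenever $x$ and $x_+$ are within a small distance $\delta$ of $x^*$.

The Frobenius norm gives the sparse update of Marwil [12] and Toint [18]. The *rescaled updates* of Eisenstat and Steihaug [5] use $\|E\|_{W,F}=\|W^{-1/2}EW^{-1/2}\|_F$, where $W$ is either $\nabla^2f(x_{k+1})$ or

$$J_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau .$$

All three choices satisfy A.4.

We call $B_0$ *safe* if for each $\theta<1$ there are $\varepsilon,C>0$ with the following property. Every run with $|x_0-x^*|\le\varepsilon$ and $\theta_k\le\theta$ stays in $\Omega$, has $\|B_k^{-1}\|_2\le C$, and reaches or converges to $x^*$.

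Eisenstat and Steihaug [5, Theorems 4.4 and 5.6] obtain these conclusions for the three updates when $\|B_0-H\|$ is sufficiently small. They build on Broyden, Dennis and Moré [2], Dennis and Walker [4], and Steihaug [17]. Later work weakens or quantifies the condition on $B_0$ for partitioned and dense updates [7, 9, 15]. These are all sufficient conditions. The negative results of Sorensen [16], on positive definiteness of sparse updates, and of Liu, Wang, Wen, Zhang and Yuan [11], on DFP with a line search, concern specially constructed examples.

We give a criterion that applies to every $f$ satisfying A.1–A.3. With distances measured in $\|\cdot\|$, put

$$\nu(E)=\big(\|E\|^2-\operatorname{dist}(E,\Sigma)^2\big)^{1/2},\tag{1.3}$$

$$d=\min\{\|X\|:X\in\Sigma,\ H+X\text{ is not positive definite}\}.\tag{1.4}$$

*If $G$ is connected and not complete, then a positive definite $B_0$ is safe when $\nu(B_0-H)<d$ and is not safe when $\nu(B_0-H)>d$.*

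We do not decide the case of equality. The negative half uses the freedom in (1.1), so it concerns the inexact framework as a whole rather than any particular linear solver.

Section 2 reduces local convergence to a question about products of projections. Section 3, the main part of the paper, answers this question by means of the normal holonomy theorem of Olmos [13]. Section 4 proves the criterion. Sections 5 and 6 apply it to the fixed scale and rescaled updates.

## 2. Local Convergence

In this section $G$ is arbitrary. For $s\ne0$, let $P(s)$ be the orthogonal projection of $\mathbf A$ onto

$$N(s)=\{E\in\mathbf A:Es=0\}$$

in the inner product $\langle\cdot,\cdot\rangle$ of $\|\cdot\|$. Since $\Sigma$ is the union of the spaces $N(s)$, we have $\nu(E)=\max_s\|P(s)E\|$. The *reachable set* of $E$ is the compact set

$$\mathcal R(E)=\text{closure of }\{P(s_k)\cdots P(s_0)E:\ k\ge0,\ s_i\ne0\}.$$

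For a run, write $E_k=B_k-H$ and $\omega_k=\omega(\max\{|x_k-x^*|,|x_{k+1}-x^*|\})$. The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1:** If $x_k$ and $x_{k+1}$ are sufficiently close to $x^*$, then

$$E_{k+1}=P(s_k)E_k+\Delta_k,\qquad\|\Delta_k\|\le C(1+\|E_k\|)\,\omega_k.\tag{2.1}$$

**Proof:** Let $P'$ be the projection onto $N(s_k)$ in the inner product $\langle\cdot,\cdot\rangle'$ used in (1.2). The feasible set in (1.2) is $J_k+N(s_k)$, so

$$E_{k+1}=P'E_k+(I-P')(J_k-H).$$

The last term is $O(\omega_k)$. The matrix $Y=P'E_k-P(s_k)E_k$ belongs to $N(s_k)$. Hence, by A.4,

$$\|Y\|^2=\langle P'E_k-E_k,Y\rangle-\langle P'E_k-E_k,Y\rangle'\le C\omega_k\|E_k\|\,\|Y\|.$$

Q.E.D.

**Theorem 2.2:** If $B_0$ and all matrices in $H+\mathcal R(E_0)$ are nonsingular, then $B_0$ is safe. The convergence is Q-superlinear if $\theta_k\to0$.

**Proof:** Choose $\delta>0$ so that the closed $\delta$-neighborhood $\mathcal K$ of $\{B_0\}\cup(H+\mathcal R(E_0))$ contains no singular matrix. Given $\theta<1$, put $t=(1+\theta)/2$. The constants below do not depend on $\varepsilon$, $k$ or the run.

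Suppose inductively that $x_0,\dots,x_k$ lie in a fixed small ball on which Lemma 2.1 applies and $|F(x)|$ is comparable to $|x-x^*|$. Suppose also that

$$\sum_{i<k}\|\Delta_i\|\le\delta,\qquad\sum_{i<k}\omega_i\le1.\tag{2.2}$$

The projections are linear contractions, so (2.1) gives $B_0,\dots,B_k\in\mathcal K$. In particular, $|s_i|\le C|F(x_i)|$ for $i\le k$.

Let $\gamma_i=\|E_i-P(s_i)E_i\|$. For $i<k$,

$$\gamma_i^2=\|E_i\|^2-\|E_{i+1}-\Delta_i\|^2\le\|E_i\|^2-\|E_{i+1}\|^2+C\|\Delta_i\|.$$

Thus $\sum_{i<k}\gamma_i^2\le C$. From

$$F(x_{i+1})=[B_is_i+F(x_i)]+(J_i-H)s_i-(E_i-P(s_i)E_i)s_i$$

we obtain

$$\frac{|F(x_{i+1})|}{|F(x_i)|}\le\theta_i+C(\gamma_i+\omega_i)\le t\exp\big(C'(\gamma_i+\omega_i)^2\big).\tag{2.3}$$

Multiplying these inequalities and using the bound on $s_k$ gives $|x_i-x^*|\le Ct^i\varepsilon$ for $i\le k+1$. Finally,

$$\sum_{i\ge0}\omega(Ct^i\varepsilon)\le\frac1{\log(1/t)}\int_0^{C\varepsilon/t}\frac{\omega(r)}r\,dr,$$

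which tends to zero with $\varepsilon$. For small $\varepsilon$ the induction therefore continues. Since $\gamma_i\to0$ and $\omega_i\to0$, (2.3) also proves the last assertion. Q.E.D.

**Corollary 2.3:** If $G$ is complete, every positive definite $B_0$ is safe for the rescaled updates.

**Proof:** Let $\tilde E=H^{-1/2}EH^{-1/2}$, and let $\Pi$ be the Euclidean projection onto $(H^{1/2}s)^\perp$. Then $P(s)$ replaces $\tilde E$ by $\Pi\tilde E\Pi$. This preserves the inequality $\tilde E\succeq(\alpha-1)I$ for each $0<\alpha\le1$, so Theorem 2.2 applies. Q.E.D.

This section follows the bounded deterioration argument of [2, 5], and conclusions like Corollary 2.3 go back to Griewank and Toint [7]. What remains is to find $\mathcal R(E)$ when some entries are required to vanish.

## 3. Characterization of the Reachable Matrices

From now on, **$G$ is connected and not complete**. The inner product on $\mathbf A$ is arbitrary.

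Let $\Gamma(i)$ consist of the vertex $i$ and its neighbors, and let $U$ be the set of vectors $s$ that do not vanish identically on any $\Gamma(i)$. The complement of $U$ is a finite union of subspaces of codimension at least two. Hence $U$ is open, dense and connected.

**Lemma 3.1:** For $s\in U$, the map $E\mapsto Es$ takes $\mathbf A$ onto $\mathbf R^n$. Consequently $P$ is smooth on $U$, and $\dim N(s)$ is the number of edges of $G$. Moreover, $\bigcup_{s\in U}N(s)$ is dense in $\Sigma$.

**Proof:** Suppose $\lambda^TEs=0$ for all $E\in\mathbf A$. Then $\lambda_is_i=0$ for all $i$, and $\lambda_is_j+\lambda_js_i=0$ for all edges $ij$. If $s_i\ne0$, the first equation gives $\lambda_i=0$. Otherwise some neighbor $j$ has $s_j\ne0$, and the second equation gives $\lambda_i=0$. This proves surjectivity.

Now let $Es=0$ with $s\ne0$ and $s\notin U$. Let $V$ be the set of $i$ for which $s$ vanishes on $\Gamma(i)$. It is a nonempty proper set of vertices, so $\Gamma(V)=\bigcup_{i\in V}\Gamma(i)$ is strictly larger than $V$. Hence some $u\ne0$ supported in $\Gamma(V)$ has $(Eu)_i=0$ for all $i\in V$.

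The preceding argument shows that $X\mapsto Xs$ takes the matrices in $\mathbf A$ whose rows in $V$ vanish onto the vectors that vanish on $V$. This remains true, with a bounded right inverse, when $s$ is replaced by $s+\tau u$ for small $\tau$. There is therefore an $X=O(\tau)$ with

$$(E+X)(s+\tau u)=0.$$

The new null vector has larger support than $s$. After at most $n$ arbitrarily small changes of this kind, the null vector lies in $U$. Q.E.D.

Let $s(t)$, $0\le t\le1$, be a smooth path in $U$, and let $X(0)\in N(s(0))$. The *transport* of $X(0)$ is the solution of

$$\dot X(t)=\Big(\frac d{dt}P(s(t))\Big)X(t).\tag{3.1}$$

Equivalently, $X(t)\in N(s(t))$ and $\dot X(t)\perp N(s(t))$. Transport is a linear isometry. Piecewise smooth paths can be made smooth by reparametrization.

Equation (3.1) is Kato's adiabatic transport [10]. The next lemma is the familiar Zeno effect for projections.

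**Lemma 3.2:** Uniformly for $h\ge0$ and $jh\le1$,

$$P(s(jh))\cdots P(s(h))X(0)=X(jh)+O(h).$$

**Proof:** By (3.1), $P(s(t+h))X(t)=X(t+h)+O(h^2)$. Later projections do not enlarge these errors. Q.E.D.

Many small updates can thus move the error with almost no loss of norm. To find out where it can go, define $q(s)\in\mathbf A$ by

$$\langle q(s),E\rangle=s^TEs\qquad\text{for all }E\in\mathbf A.$$

Its derivative $q_v$ in the direction $v$ satisfies $\langle q_v,E\rangle=2v^TEs$. By Lemma 3.1, $q$ is an immersion on $U$ with normal space $N(s)$. Thus $q/\|q\|$ locally describes a submanifold of dimension $m=n-1$ of the unit sphere of $\mathbf A$, and (3.1) is parallel transport in its normal bundle.

Identify the tangent space of this submanifold with $T=\mathbf R^n/\mathbf Rs$. Its metric $Q$, and the shape operator $S_E$ of a normal vector $E\in N(s)$, are given by

$$Q(v,w)=\frac{\langle q_v,q_w\rangle\|q\|^2-\langle q_v,q\rangle\langle q_w,q\rangle}{\|q\|^4},\qquad Q(S_Ev,w)=\frac{2\,v^TEw}{\|q\|}.\tag{3.2}$$

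The linear map $E\mapsto S_E$ is injective. On $T$, orthogonality and transposes always refer to $Q$.

Fix $s\in U$ and write $N=N(s)$. Let $\Phi$ be the connected group of isometries of $N$ obtained by transport around contractible loops in a small piece of the submanifold. Let $\mathfrak k$ be its Lie algebra. We use three published facts.

**(F1) Curvature** [1]. The operators $R(v,w)=P[\partial_vP,\partial_wP]P$, restricted to $N$, belong to $\mathfrak k$. They satisfy the Ricci equation $\langle R(v,w)E,E'\rangle=Q([S_E,S_{E'}]v,w)$. In particular,

$$E'\perp\mathfrak kE\quad\Longrightarrow\quad[S_E,S_{E'}]=0.\tag{3.3}$$

**(F2) The normal holonomy theorem** (Olmos [13]). For a submanifold of a sphere, the group $\Phi$ is compact. If it acts irreducibly and $\dim N\ge2$, it acts as the connected isotropy group of an irreducible Riemannian symmetric space.

**(F3) Restricted roots** [1, 8]. For such an action, each element of $N$ lies in a Cartan subspace $\mathfrak a$, and $\Phi\mathfrak a=N$. If $\dim\mathfrak a=1$, the action is transitive on spheres. There are decompositions

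$$N=\mathfrak a\oplus\bigoplus_\alpha N_\alpha,\qquad\mathfrak k=\mathfrak k_0\oplus\bigoplus_\alpha\mathfrak k_\alpha,$$

orthogonal for invariant inner products. The roots $\alpha$ are nonzero linear forms on $\mathfrak a$, taken up to sign. We have $\mathfrak k_0\mathfrak a=0$, and for each $Z\in\mathfrak k_\alpha$ there is a $Y\in N_\alpha$ with $Zh=\alpha(h)Y$ for all $h\in\mathfrak a$. Also $[\mathfrak k_\alpha,\mathfrak k_\beta]\subset\mathfrak k_{\alpha+\beta}+\mathfrak k_{\alpha-\beta}$. Here zero indices are allowed, and a term vanishes if its index is neither zero nor a root.

We will show that $\Phi$ is transitive on spheres for a suitable $s$. For a vertex set $V$, let $s_V$ be $s$ with the entries outside $V$ replaced by zero. Call $s$ *generic* if it has no zero entry and

$$Q(s_{V_1},s_{V_2})\ne0$$

for all disjoint nonempty vertex sets $V_1,V_2$ that are not joined by an edge.

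**Lemma 3.3:** Generic vectors are dense. At a generic $s$:

(i) $I\notin S(N)$.

(ii) There are nonzero vectors $b_{ij}$ spanning $T$, one for each edge, with $b_{ij}b_{ij}^T\in S(N)$. They cannot be divided into two nonempty, mutually orthogonal classes.

(iii) The operators in $S(N)$ have no common invariant subspace other than $0$ and $T$, and one of them has $m$ distinct eigenvalues.

**Proof:** The numerator of $Q(s_{V_1},s_{V_2})$ in (3.2) is a polynomial in $s$. Evaluate it at $s=e_i+e_k$, where $i\in V_1$ and $k\in V_2$. Put $X=q(e_i)$ and $Y=q(e_k)$. Since $ik$ is not an edge, $q(s)=X+Y$, and the two derivatives are $2X$ and $2Y$. The value is

$$4\big(\langle X,Y\rangle^2-\|X\|^2\|Y\|^2\big).$$

It is negative, because $X$ and $Y$ represent the independent functionals $E\mapsto E_{ii}$ and $E\mapsto E_{kk}$. So none of these finitely many polynomials is zero, which proves density.

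(i) If $S_E=I$ and $ik$ is a missing edge, then (3.2) gives $Q(e_i,e_k)=0$. This contradicts genericity.

(ii) For an edge $ij$, put $a_{ij}=e_i/s_i-e_j/s_j$. Then $a_{ij}a_{ij}^T\in N$. Its shape operator is a positive multiple of $b_{ij}b_{ij}^T$, where $b_{ij}\in T$ represents the functional $v\mapsto a_{ij}^Tv$. Up to a diagonal scaling, the $a_{ij}$ are the incidence vectors of $G$. Hence the $b_{ij}$ span $T$, and those belonging to a cycle form a minimal dependent set.

Suppose that two classes of edges have orthogonal spans $T_1$ and $T_2$. By minimality, each cycle lies within one class. Since $G$ is connected, some vertex $j$ meets an edge $ji$ of the first class and an edge $jk$ of the second. Let $V_1$ and $V_2$ be the components of $G-j$ containing $i$ and $k$.

Two edges from $j$ to the same component lie on a common cycle. Thus $V_1\ne V_2$, and all edges from $j$ to $V_l$ are in class $l$. Every other edge functional vanishes on $s_{V_l}$. It follows that $s_{V_1}\in T_2^\perp=T_1$ and $s_{V_2}\in T_2$. Then $Q(s_{V_1},s_{V_2})=0$, a contradiction.

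(iii) A subspace invariant under $b_{ij}b_{ij}^T$ either contains $b_{ij}$ or is orthogonal to it. The first assertion therefore follows from (ii). For the second, choose a basis $b_1,\dots,b_m$ among the $b_{ij}$ and form $\sum_l\epsilon_lb_lb_l^T$ with successively much smaller $\epsilon_l>0$. Each term creates one new small positive eigenvalue and keeps the earlier ones distinct. Q.E.D.

**Lemma 3.4:** At a generic $s$, the group $\Phi$ acts irreducibly on $N$.

**Proof:** Otherwise $N=N_1\oplus N_2$ with nonzero, orthogonal, invariant summands. By (3.3), $S(N_1)$ commutes with $S(N_2)$.

Neither family can have a common eigenvector. Indeed, the corresponding joint eigenspace would be invariant under both families, and so would equal $T$. That family would then consist of multiples of $I$, contrary to Lemma 3.3(i).

Take $b=b_{ij}$ and write $bb^T=S_1+S_2$ with $S_l\in S(N_l)$. Choose $B\in S(N_2)$ such that $Bb$ is not a multiple of $b$. The operator

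$$[bb^T,B]=[S_2,B]$$

is skew, has the plane spanned by $b$ and $Bb$ as its range, and commutes with $S(N_1)$. Each member of $S(N_1)$ thus preserves this plane and commutes with a right-angle rotation on it. Being symmetric, it is scalar there. So $b$ is a common eigenvector of $S(N_1)$, a contradiction. Q.E.D.

Since $G$ has at least two edges, (F2) and (F3) now apply. The next two lemmas follow the general plan of Berger-type theorems in submanifold geometry [3, 14], in which nontransitive holonomy forces rigidity of the shape operators. Let $S^0_E$ denote the traceless part of $S_E$.

**Lemma 3.5:** Let $s$ be generic, and suppose that $\Phi$ is not transitive on spheres. Then $S^0_{\varphi E}$ and $S^0_E$ have the same eigenvalues, with multiplicities, for all $E\in N$ and $\varphi\in\Phi$.

**Proof:** Choose $h_0\in N$ such that $S_{h_0}$ has distinct eigenvalues, and a Cartan subspace $\mathfrak a$ containing $h_0$. Then $\dim\mathfrak a\ge2$. By (F3) and (3.3), for every $\varphi\in\Phi$ and $h\in\mathfrak a$,

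$$[S_{\varphi h},S_{\varphi Y}]=0\quad\text{if }Y\in\mathfrak a,\text{ or if }Y\in N_\beta\text{ and }\beta(h)=0.\tag{3.4}$$

For $\varphi$ near the identity, choose smooth orthonormal eigenvectors $v_1(\varphi),\dots,v_m(\varphi)$ of $S_{\varphi h_0}$. By (3.4), they diagonalize every $S_{\varphi h}$. The corresponding eigenvalues $\lambda_i^\varphi(h)$ are linear forms in $h$.

Call distinct indices $i,j$ *linked* if $Q(S_Yv_i,v_j)\ne0$ at the identity for some root $\beta$ and some $Y\in N_\beta$. By Lemma 3.3(iii), the links connect all the indices.

Fix a linked pair, with its $\beta$ and $Y$. By continuity, $Q(S_{\varphi Y}v_i(\varphi),v_j(\varphi))\ne0$ near the identity. Then (3.4) shows that $\lambda_i^\varphi-\lambda_j^\varphi$ vanishes on $\ker\beta$. That is,

$$\lambda_i^\varphi-\lambda_j^\varphi\in\mathbf R\beta.\tag{3.5}$$

Let $\alpha$ be a root not proportional to $\beta$. Let $Z\in\mathfrak k_\alpha$, with $Zh=\alpha(h)Y'$. Since the $v_i$ are unit eigenvectors,

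$$\frac d{dt}\Big|_{t=0}\lambda_i^{\varphi\exp tZ}(h)=\alpha(h)\,Q\big(S_{\varphi Y'}v_i(\varphi),v_i(\varphi)\big).$$

The derivative of the difference in (3.5) thus lies in $\mathbf R\alpha\cap\mathbf R\beta=\{0\}$. This holds for all $\varphi$ near the identity. So the difference is annihilated by the left invariant vector fields of the Lie algebra $\mathfrak l$ generated by all such $\mathfrak k_\alpha$.

We claim that $\mathfrak l=\mathfrak k$. Let $\mathfrak n$ be the sum of $\mathfrak k_0$ and the $\mathfrak k_\alpha$ with $\alpha$ proportional to $\beta$. By the bracket rule in (F3), brackets with $\mathfrak n$ preserve the span of the generators of $\mathfrak l$. Hence $\mathfrak l$ is an ideal. Its orthogonal complement is an ideal contained in $\mathfrak n$, and it therefore annihilates $\ker\beta\ne\{0\}$. The common kernel of an ideal is $\Phi$-invariant, so by Lemma 3.4 this kernel is all of $N$. The complement is thus zero, which proves the claim.

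All the differences $\lambda_i^\varphi-\lambda_j^\varphi$ are now constant near the identity. So is $\operatorname{tr}\big((S^0_{\varphi h})^p\big)$ for each integer $p\ge1$ and each $h\in\mathfrak a$. These functions are analytic on the connected group $\Phi$, and so they are constant on $\Phi$. Since $\Phi\mathfrak a=N$, the lemma follows. Q.E.D.

**Lemma 3.6:** Under the hypotheses of Lemma 3.5, exactly one edge is missing from $G$, and $n\ge4$. Moreover, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of every $Z\in\mathfrak k$ satisfy

$$\sigma_3(Z)\ge\tfrac12\sigma_1(Z).\tag{3.6}$$

**Proof:** Put $L=S(N)+\mathbf RI$. We first show that, for a unit vector $a\in T$,

$$aa^T\in L,\ B\in L\quad\Longrightarrow\quad a(Ba)^T+(Ba)a^T\in L.\tag{3.7}$$

Choose $E$ with $S_E^0=aa^T-I/m$. By Lemma 3.5, $S^0_{\varphi E}+I/m$ is always a rank one orthogonal projection. Differentiating, we find that for each $Z\in\mathfrak k$ there is a $u\perp a$ with $S^0_{ZE}=au^T+ua^T$.

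Modulo $I$, write $B=S^0_{ZE}+S^0_{E'}$ with $E'\perp\mathfrak kE$. By (3.3), $a$ is an eigenvector of $S_{E'}$. Hence $Ba=u+ca$ for some scalar $c$. The matrix in (3.7) is then $S^0_{ZE}+2c\,aa^T$, which belongs to $L$.

Suppose now that $L$ contains all symmetric operators with range in a subspace $T'$, and that $b=b_{ij}$ is not orthogonal to $T'$. Taking $B=bb^T$ in (3.7) gives $ab^T+ba^T\in L$ for every $a\in T'$ not orthogonal to $b$. By linearity this holds for all $a\in T'$. We may therefore enlarge $T'$ to $T'+\mathbf Rb$.

Start with the span of one $b_{ij}$ and use Lemma 3.3(ii) repeatedly. We conclude that $L$ contains every symmetric operator on $T$. Thus $\dim N=n(n-1)/2-1$, so exactly one edge is missing. If $n=3$, then $\dim N=2$, and irreducibility gives the transitive group $SO(2)$. Hence $n\ge4$.

The map $S^0$ is now a bijection from $N$ onto the traceless symmetric operators. It is a multiple of an isometry, because $\operatorname{tr}\big((S^0_E)^2\big)$ is an invariant quadratic form and the action is irreducible. Use it to transfer $Z\in\mathfrak k$ to a map $D$ on the traceless operators, and put $D(I)=0$.

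The maps $\exp tD$ preserve $\operatorname{tr}X^2$ and $\operatorname{tr}X^3$. By polarization, they preserve the product $XY+YX$. So $D$ is a derivation of the Jordan algebra of real symmetric matrices. Every such derivation has the form $X\mapsto[\Lambda,X]$ with $\Lambda$ skew [6].

Let $\Lambda$ have eigenvalues $\mathrm i\mu_1,\dots,\mathrm i\mu_m$, where $\mu_1\ge\dots\ge\mu_m=-\mu_1$. The singular values of $D$ are $|\mu_j+\mu_k|$ for $j\le k$. Since $m\ge3$, we have $\mu_2\ge0$. The largest singular value is $2\mu_1$, and it occurs at least twice. A further one is $\mu_1+\mu_2\ge\mu_1$. This proves (3.6). Q.E.D.

**Theorem 3.7:** Let $s',s''\in U$, and let $X'\in N(s')$ and $X''\in N(s'')$ have equal norms. Then transport along some path in $U$ from $s'$ to $s''$ takes $X'$ to $X''$.

**Proof:** Since $U$ is connected, it suffices to find one $s$ at which $\Phi$ is transitive on spheres. By Lemma 3.6, any generic $s$ will do unless $n\ge4$ and exactly one edge is missing. In that case we find a generic $s$ at which (3.6) fails.

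Let the missing edge be $\{1,n\}$. Take $s=e_n+\tau u$ with $u\ne0$ and $u_n=0$. For $\tau\ne0$, the space $N(s)$ is defined by

$$(Eu)_1=0,\qquad\big(E(e_n+\tau u)\big)_i=0\quad(2\le i\le n).$$

These equations remain independent at $\tau=0$. Hence $P(e_n+\tau u)$ extends smoothly in $(\tau,u)$ to $\tau=0$.

The limit projects onto a hyperplane of the fixed space $N(e_n)$. This hyperplane has a normal vector $\ell(u)$ that is linear and injective in $u$. With $\hat\ell=\ell/\|\ell\|$, the curvature of the limiting family is

$$\partial_v\hat\ell\otimes\partial_w\hat\ell-\partial_w\hat\ell\otimes\partial_v\hat\ell.\tag{3.8}$$

As $n\ge4$, we can choose independent $u,v,w$ whose last entries vanish. Then (3.8) has rank two. It is the limit, as $\tau\to0$, of $\tau^2R(v,w)$ evaluated at $e_n+\tau u$.

So $R(v,w)$ violates (3.6) on a nonempty open set of vectors $s$. This set contains a generic vector, and there $\Phi$ is transitive by (F1) and Lemma 3.6. Q.E.D.

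**Theorem 3.8:** Let $G$ be connected and not complete. For every inner product on $\mathbf A$ and every $E\in\mathbf A$,

$$\mathcal R(E)=\{X\in\Sigma:\|X\|\le\nu(E)\}.$$

**Proof:** The inclusion from left to right holds because each $P(s)$ is a contraction with values in the closed set $\Sigma$.

For the converse, put $\Sigma_c=\{X\in\Sigma:\|X\|=c\}$. The set $\mathcal R(E)$ is closed and invariant under every $P(s)$. By Lemma 3.2, it is invariant under transport. By Theorem 3.7 and Lemma 3.1, it contains $\Sigma_c$ as soon as it contains one matrix of norm $c$ with a null vector in $U$. This applies to $c=\|P(s)E\|$ for every $s\in U$. The supremum of these numbers is $\nu(E)$, by the density assertion of Lemma 3.1. Hence $\Sigma_{\nu(E)}\subset\mathcal R(E)$.

Fix a matrix $X$ of norm one with a null vector in $U$. The function $s\mapsto\|P(s)X\|$ is continuous on the connected set $U$. It attains the value one, and it is less than one when $Xs\ne0$. Its range therefore contains an interval $[1-\gamma,1]$ with $\gamma>0$. Consequently, if $\mathcal R(E)$ contains $\Sigma_c$, then it contains $\Sigma_{c'}$ for $(1-\gamma)c\le c'\le c$. Repeating this step and taking the closure gives all smaller radii. Q.E.D.

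**Corollary 3.9:** Let $\psi:\mathbf A\to\mathbf R$ be continuous, with $\psi(P(s)E)\le\psi(E)$ for all $E$ and all $s\ne0$. Then on $\Sigma$ the function $\psi$ is a nondecreasing function of $\|E\|$.

**Proof:** For $E\in\Sigma$ we have $\nu(E)=\|E\|$, and $\psi\le\psi(E)$ on $\mathcal R(E)$. Q.E.D.

On a quadratic problem, every error after the first update is singular. For these errors, the norm defining the update is therefore essentially the only continuous measure that no update increases. Bounds on individual eigenvalues, such as the one behind Corollary 2.3, cannot be preserved by any choice of inner product.

## 4. Characterization of the Safe Initial Matrices

We now turn the motions of Section 3 into runs for the given function $f$.

**Theorem 4.1:** Assume A.1–A.4, with $G$ connected and not complete. Let $B_0\in\mathbf A$ be positive definite, and put $E_0=B_0-H$.

(a) If $\nu(E_0)<d$, then $B_0$ is safe, and the convergence is Q-superlinear when $\theta_k\to0$.

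(b) If $\nu(E_0)>d$, then $B_0$ is not safe. More precisely, for each $\theta\in(0,1)$ there is a $\theta_0<1$ such that every neighborhood of $x^*$ contains a run $x_0,\dots,x_K$, with forcing terms $\theta_0,\theta,\dots,\theta$, for which $F(x_K)\ne0$ and $B_K$ is singular. One may take $\theta_0=\theta$ if $E_0$ is singular or if $\|E_0H^{-1}\|_2<\theta$.

**Proof:** Part (a) follows from (1.4) and Theorems 2.2 and 3.8. For (b), we choose first the directions and then the lengths of the steps.

By Lemma 3.1, there is a $u_0\in U$ with $c=\|P(u_0)E_0\|>d$. Since $\operatorname{tr}(HB_0)>0$, a small perturbation ensures that $u_0^THB_0u_0\ne0$. In the two special cases we can also arrange that

$$|E_0u_0|<\theta|Hu_0|.\tag{4.1}$$

This is automatic if $\|E_0H^{-1}\|_2<\theta$. If $E_0$ is singular, it follows by choosing $u_0$ with $E_0-P(u_0)E_0$ sufficiently small.

The set $\Sigma_c$ contains a positive multiple of $e_1e_1^T$, and adding this to $H$ gives a positive definite matrix. It also contains $(c/d)X_*$, where $X_*$ attains (1.4), and adding this to $H$ produces a negative eigenvalue. By Lemma 3.1 and Theorem 3.7, there is therefore a smooth path $s(t)$ in $U$ with $s(0)=u_0$, along which the transport $X(t)$ of $P(u_0)E_0$ satisfies

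$$\lambda_{\min}\big(H+X(\tfrac12)\big)>0>\lambda_{\min}\big(H+X(1)\big).\tag{4.2}$$

For $t\in[\frac12,1]$ and $K\ge3$, define

$$u_k=s\Big(t\,\frac{k-1}{K-2}\Big)\quad(1\le k<K),\qquad D_0=E_0,\qquad D_{k+1}=P(u_k)D_k.$$

Note that $u_1=u_0$. By Lemma 3.2, uniformly in $t$, we have $D_K=X(t)+O(1/K)$ and $D_{k+1}-D_k=O(1/K)$ for $k\ge1$. Since $D_{k+1}u_k=0$, we can fix $K$ so large that

$$|D_ku_k|\le\tfrac12\theta|Hu_k|\qquad(1\le k<K),\tag{4.3}$$

and so that (4.2) holds with $D_K$ in place of $X$.

For small $\tau>0$ and a number $\beta\ne0$ chosen below, put

$$z_K=-\tau^Ku_0,\qquad z_k=z_{k+1}-\tau^ku_k\quad(1\le k<K),\qquad z_0=z_1-\beta u_0.$$

Let $x_k=x^*+\eta z_k$ with $\eta>0$, and generate $B_1,\dots,B_K$ by (1.2). Each step is a nonzero multiple of $u_k\in U$, so these matrices are continuous in $t$. By Lemma 2.1, $B_k\to H+D_k$ uniformly in $t$ as $\eta\to0$. Also $F(x_k)/\eta\to Hz_k$ uniformly.

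We verify (1.1). For $k\ge1$, the relative residual tends, as $\eta\to0$, to

$$\frac{|\tau^kD_ku_k+Hz_{k+1}|}{|Hz_k|}=\frac{|D_ku_k|}{|Hu_k|}+O(\tau).$$

By (4.3), this is less than $\theta$ for small $\tau$. If (4.1) holds, take $\beta=1$, and the same computation covers $k=0$.

Otherwise take $\beta=b\tau$. The limiting relative residual at $k=0$ is then

$$\frac{\big|Hu_0-\frac b{1+b}B_0u_0\big|}{|Hu_0|}+O(\tau).$$

Choose $b$ small and of the same sign as $u_0^THB_0u_0$. The first term is then less than one, and we choose $\theta_0$ strictly between it and one.

Fix $\tau$ sufficiently small. For every sufficiently small $\eta$, we now have a continuous family of runs indexed by $t$, each with $F(x_K)\ne0$. The smallest eigenvalue of $B_K$ is positive at $t=\frac12$ and negative at $t=1$. It therefore vanishes for some $t$. Q.E.D.

At the last point of the run in (b), the set of steps satisfying (1.1) is invariant under adding null vectors of $B_K$. Either no admissible step exists, or there are admissible steps of arbitrarily large length.

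## 5. Applications: The Fixed Scale Update

For the Frobenius norm, Theorem 4.1 confines the boundary of the safe set to a thin spherical shell.

**Theorem 5.1:** Assume A.1–A.3, let $G$ be connected and not complete, and let (1.2) use the Frobenius norm. Then

$$\lambda_{\min}(H)\le d\le\min_i\frac1{(H^{-1})_{ii}}.$$

A positive definite $B_0\in\mathbf A$ is safe if $\|B_0-H\|_F<d$. It is not safe if

$$\|B_0-H\|_F>d\,(1-2/n)^{-1/2}.$$

**Proof:** If $H+X$ is not positive definite, then $\|X\|_F\ge\|X\|_2\ge\lambda_{\min}(H)$. For the upper bound on $d$, take $X=-e_ie_i^T/(H^{-1})_{ii}$, which makes $H+X$ singular.

Let $E^{(i)}$ be the part of $E$ in row and column $i$. Then $E-E^{(i)}\in\Sigma$ and $\sum_i\|E^{(i)}\|_F^2\le2\|E\|_F^2$. Hence

$$\operatorname{dist}_F(E,\Sigma)^2\le\frac2n\|E\|_F^2.\tag{5.1}$$

Thus $(1-2/n)^{1/2}\|E\|_F\le\nu(E)\le\|E\|_F$, and Theorem 4.1 applies. Q.E.D.

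So the Frobenius ball in [5, Theorem 4.4] has essentially the right shape for these problems. Among positive definite initial matrices, no direction of error admits a radius larger than $d\,(1+O(1/n))$.

## 6. Applications: Iteratively Rescaled Updates

For the updates of [5, Theorem 5.6], the limiting norm is $\|\cdot\|_{H,F}$ and the critical value does not depend on the problem.

**Theorem 6.1:** Assume A.1–A.3, let $G$ be connected and not complete, and use either rescaled update. Then $d=1$. For positive definite $B_0\in\mathbf A$ the following hold.

(i) $B_0$ is safe if $\|B_0-H\|_{H,F}<1$.

(ii) If $B_0-H$ is singular and $\|B_0-H\|_{H,F}>1$, the failure in Theorem 4.1(b) occurs with every constant forcing term $\theta\in(0,1)$. In particular, the radius in (i) cannot be increased.

(iii) If $H$ has condition number $\kappa$ and $n>2\kappa^2$, then $B_0$ is not safe whenever $\|B_0-H\|_{H,F}>(1-2\kappa^2/n)^{-1/2}$.

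**Proof:** If $H+X$ is not positive definite, then $H^{-1/2}XH^{-1/2}$ has an eigenvalue at most $-1$. Hence $d\ge1$. The matrix $X=-e_1e_1^T/(H^{-1})_{11}$ has norm one and makes $H+X$ singular, so $d=1$.

Parts (i) and (ii) follow from Theorem 4.1, since $\nu(E)\le\|E\|$ with equality on $\Sigma$. The matrices $B_0=H+ce_1e_1^T$ with $c>0$ provide examples at every radius greater than one.

Finally,

$$\frac{\|E\|_F}{\lambda_{\max}(H)}\le\|E\|_{H,F}\le\frac{\|E\|_F}{\lambda_{\min}(H)}.$$

With (5.1), this gives $\nu(E)^2\ge(1-2\kappa^2/n)\|E\|_{H,F}^2$, and (iii) follows. Q.E.D.

Theorem 6.1 applies when only one symmetric pair of entries is required to vanish. For $n>2\kappa^2$, that single requirement reduces the safe positive definite matrices from the whole cone of Corollary 2.3 to a bounded set.
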